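# Recurrent Graph Neural Networks and Fixpoint Logics Beyond Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Pflueger, Tena Cucala, and Kostylev (2024) characterised the node classifiers of recurrent graph neural networks (RecGNNs) relative to a local fragment of monadic monotone fixpoint logic (MMFP), and left the case of the full logic open. We first settle this problem: a classifier is realised by both a RecGNN and an MMFP formula if and only if it is realised in two-way graded modal fixpoint logic. We then characterise RecGNNs relative to a strictly stronger logic, in which fixpoints over nodes and edges are freely nested with transitive closures. Here graded modalities no longer suffice, and we show that two modalities about cycles account exactly for the difference. The key step, which builds on Otto's acyclic groupoids, is a theorem that transfers first-order properties of reachability relations from the universal cover of a graph to its finite covers.

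## Introduction

Graph Neural Networks (*GNNs*) and unary logical formulas both select nodes of labelled graphs. One can therefore ask which classifiers of a given *base logic* a family of GNNs can realise. For GNNs with a fixed number of layers and first-order logic (*FOL*), the answer is graded modal logic (Barceló et al. 2020). This rests on a van Benthem-Rosen type theorem, which identifies the FOL formulas that are invariant under graded bisimulation on finite structures (Otto 2019).

Pflueger, Tena Cucala, and Kostylev (2024) extended this programme to *recurrent GNNs* (*RecGNNs*) and *graph-size GNNs* (*GSGNNs*). Their main theorem says that a *local* formula of *monadic monotone fixpoint logic* (*MMFP*) is invariant under graded two-way bisimulation if and only if it is equivalent to a formula of the modal fixpoint logic MMFP(GML$^-$). Locality confines every quantifier to a ball of fixed radius, so this base logic does not even contain FOL. They left the corresponding theorem for full MMFP open.

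Later work has studied other networks and other bisimulations; see Kuusisto and Lutz (2026) for a survey. Ahvonen et al. (2024) characterise, relative to monadic second-order logic (*MSO*), networks that accept a node once it reaches an accepting vector. Bollen et al. (2025) show that halting networks express the graded $\mu$-calculus, and Bonet (2026) relates a class of networks with set-based aggregation to the alternation-free $\mu$-calculus. Colcombet, Doumane, and Kuperberg (2025) prove that bisimulation-invariant MSO equals the $\mu$-calculus on finite graphs. Their theorem assumes invariance under ungraded one-way bisimulation, which RecGNN classifiers need not have.

Our first contribution removes the locality restriction (Theorem 2). The target logic stays the same, and the proof is a short argument with covers of large girth.

Our second and main contribution is an exact characterisation for a strictly stronger base logic, MMFP$^{\mathrm{tc}}$ (Theorem 5). It extends MMFP with fixpoints over edges and with a transitive closure operator, parameter-free like the fixpoints of MMFP. In particular, it expresses connectivity and all first-order combinations of two-way regular path queries. Some of its classifiers, such as lying on a directed cycle, are bisimulation-invariant only because structures are finite. We capture all of its invariant classifiers by adding two *cyclic modalities*.

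Large girth gives no control over transitive closures, so our third contribution is a replacement for it (Theorem 3). Its proof uses the finite acyclic groupoids constructed in a preprint of Otto (2018); Theorem 2 is independent of that preprint. The closest use of such acyclicity that we know is by Canavoi and Otto (2017), who treat common knowledge under ungraded bisimulation.

## GNNs, Logics, and Covers

We begin by recalling the setting of Pflueger, Tena Cucala, and Kostylev (2024) and some standard facts about covers.

**Structures and Bisimulations.** We fix a finite signature $\sigma$ of unary and binary predicates, which we extend with unary predicates when needed. Structures $\mathfrak A,\mathfrak B,\dots$ have non-empty universes $A,B,\dots$ and are finite unless stated otherwise. A *direction* $S$ is a binary predicate $R$ or its converse $\bar R$, and $N^S_{\mathfrak A}(a)$ is the set of $S$-successors of $a$.

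A relation $\rho\subseteq A\times B$ is a (*graded two-way*) *bisimulation* if, for all $(a,b)\in\rho$, the elements $a$ and $b$ satisfy the same unary predicates and $\rho$ contains a bijection $N^S_{\mathfrak A}(a)\to N^S_{\mathfrak B}(b)$ for each direction $S$. A *classifier* maps each structure to a subset of its universe. It is *bisimulation-invariant* if it never separates elements related by a bisimulation.

**Graph Neural Networks.** A RecGNN iterates one message-passing layer and selects the nodes whose classification stabilises at 1. A GSGNN stops after a number of iterations that depends on the size of the graph. We need only the following fact about them.

**Theorem 1** (Pflueger, Tena Cucala, and Kostylev 2024). *RecGNNs realise exactly the bisimulation-invariant classifiers. GSGNNs realise exactly the classifiers invariant under bisimulations between structures of equal size.*

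**Logics.** We write $\phi^{\mathfrak A}$ for the relation that $\phi$ defines in $\mathfrak A$. MMFP extends FOL with formulas $[\mathbf{lfp}_{U,y}\,\phi](x)$. Here $U$ is a fresh unary predicate, $\phi$ has no free variable other than $y$, and the operator $X\mapsto\phi^{(\mathfrak A,X)}$, where $X$ interprets $U$, must be monotone on every structure. The formula defines the limit of the *stages* obtained by iterating this operator from $\emptyset$. The fragment MMFP(GML$^-$) is given by

$$\phi::=U\mid\phi\wedge\phi\mid\neg\phi\mid\Diamond^{\ge n}_S\phi\mid\mu U.\phi .$$

Here $U$ is a unary predicate, $\Diamond_S^{\ge n}\phi$ says that at least $n$ successors in direction $S$ satisfy $\phi$, and $\mu$ abbreviates $\mathbf{lfp}$. We write $\Diamond_S$ for $\Diamond_S^{\ge1}$. Induction on formulas and stages shows that this fragment is bisimulation-invariant.

**Covers.** A *dart* of $\mathfrak A$ is a triple $(a,S,b)$ with $b\in N^S_{\mathfrak A}(a)$. Its *source* is $a$ and its *reverse* is $(b,\bar S,a)$. A dart and its reverse form one edge of a multigraph, to which connectivity and girth refer. A structure $\mathfrak C$ is a *cover* of $\mathfrak A$ if it comes with a surjection $\pi:C\to A$ whose graph is a bisimulation.

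Every structure has finite covers of arbitrarily large girth (Otto 2004). Every connected structure has a possibly infinite *universal cover*, which is a tree. The automorphisms of this tree that preserve $\pi$ act transitively on each *fibre* $\pi^{-1}(a)$. We use the same terms for undirected graphs.

## RecGNNs and Monadic Fixpoint Logic

In this section, we treat full MMFP. A cover of $\mathfrak A$ is *$k$-large* if it is a finite disjoint union of at least $k$ finite covers of $\mathfrak A$, each of girth greater than $k$. On such covers every formula behaves like a modal one.

**Lemma 1.** *For every unary MMFP formula $\phi$, there are a number $k$ and an MMFP(GML$^-$) formula $\psi$ such that $\phi^{\mathfrak C}=\pi^{-1}(\psi^{\mathfrak A})$ for every connected $\mathfrak A$ and every $k$-large cover $\mathfrak C$ of $\mathfrak A$.*

*Proof.* Suppose first that $\phi$ is in FOL. By the theorem of Gaifman (1982), it is equivalent to a Boolean combination of $r$-local formulas $\chi(x)$ and of sentences saying that $m$ elements at pairwise distance greater than $2r$ satisfy such a $\chi$. Take $k\ge 2r+1$ and $k\ge m$ for all $r$ and $m$ that occur. Then the $r$-balls of $\mathfrak C$ are trees, isomorphic to the corresponding balls of the universal cover.

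Let $\chi$ have quantifier rank $q$. The *shape* of a finite rooted tree records the labels of its root and the number, capped at $q$, of children with each direction and shape. By the usual Ehrenfeucht-Fraïssé argument, the shape of the $r$-ball decides $\chi$. The *$j$-type* of an element records its labels and, if $j>0$, the number, capped at $q+1$, of neighbours with each direction and $(j-1)$-type. There are finitely many $j$-types, each definable with graded modalities.

Consider a dart $(u,S,v)$ of the universal cover. We claim that $S$ and the $j$-types of $u$ and $v$ determine the shape of the depth-$j$ subtree at $v$ that points away from $u$. This is clear for $j=0$. For $j>0$, induction gives the counts, capped at $q+1$, of the depth-$(j-1)$ shapes behind all darts leaving $v$. It also gives the shape behind the reverse dart, which we subtract. Hence the $r$-type decides $\chi$, and $\chi$ has a modal counterpart $\psi_\chi$.

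Since $k\ge m$, a sentence of the second kind holds in $\mathfrak C$ exactly when some element of $\mathfrak A$ satisfies $\psi_\chi$. As $\mathfrak A$ is connected, this is expressed by $\mu U.(\psi_\chi\vee\bigvee_S\Diamond_SU)$.

For general $\phi$, we use induction on the nesting of fixpoints. By applying the FOL case with fresh predicates for the outermost fixpoint subformulas, we may assume that $\phi=[\mathbf{lfp}_{U,y}\,\phi_0](x)$. Take $k$ and $\psi_0$ for $\phi_0$. For every $X\subseteq A$, the structure $(\mathfrak C,\pi^{-1}X)$ is a $k$-large cover of $(\mathfrak A,X)$, so

$$\phi_0^{(\mathfrak C,\pi^{-1}X)}=\pi^{-1}\big(\psi_0^{(\mathfrak A,X)}\big).\tag{1}$$

Since $\phi_0$ is monotone and $\pi$ is surjective, $\psi_0$ is monotone on connected structures. Modal formulas are evaluated componentwise, so $\psi_0$ is monotone on all structures, and $\psi=\mu U.\psi_0$ is well formed. By (1), the stages of $\phi$ are the preimages of the stages of $\psi$. ∎

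**Theorem 2.** *A unary MMFP formula is bisimulation-invariant if and only if it is equivalent, over finite structures, to an MMFP(GML$^-$) formula.*

*Proof.* Only the forward direction remains. Let $\phi$ be invariant, and take $k$ and $\psi$ from Lemma 1. For connected $\mathfrak A$ and a $k$-large cover $\mathfrak C$, we have $\pi^{-1}(\phi^{\mathfrak A})=\phi^{\mathfrak C}=\pi^{-1}(\psi^{\mathfrak A})$. So the formulas agree on connected structures. Both are invariant, and the inclusion of a component is a bisimulation, so they agree everywhere. ∎

Together with Theorem 1, this gives our first characterisation.

**Corollary 1.** *The classifiers realised by both a RecGNN and an MMFP formula are exactly those of MMFP(GML$^-$).*

## Transitive Closure and Cyclic Modalities

We next define the stronger base logic and its modal counterpart. Both treat darts as elements.

**Definition 1.** *The* incidence structure *$\mathfrak A^\sharp$ consists of the elements of $\mathfrak A$, called* nodes*, and the darts of $\mathfrak A$. Nodes keep their unary predicates, and a predicate $D_S$ marks the darts of direction $S$. The binary predicates $\mathsf{src}$, $\mathsf{rev}$, and $\mathsf{sib}$ relate a dart to its source, to its reverse, and to every other dart with the same source, respectively.*

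**Definition 2.** *The logic* MMFP$^{\mathrm{tc}}$ *extends MMFP over incidence structures with formulas $[\mathbf{tc}_{x,y}\,\phi](u,v)$, where $\phi$ has no free variables other than $x$ and $y$. Such a formula defines the reflexive transitive closure of $\phi$. Fixpoints and closures may be nested freely, and monotonicity is required on all expansions of incidence structures. A unary formula $\phi$ realises the classifier $\mathfrak A\mapsto A\cap\phi^{\mathfrak A^\sharp}$.*

Restricting quantifiers and fixpoints to nodes shows that MMFP$^{\mathrm{tc}}$ realises every MMFP classifier.

A *move* is one of $\mathsf{src}$, $\overline{\mathsf{src}}$, $\mathsf{rev}$, $\mathsf{sib}$, and the identity $\mathsf{id}$. The converse of a move is again a move.

**Definition 3.** *The formulas of* MMFP(CGML$^-$)*, or* cyclic formulas*, and their* programs *are given by*

$$\phi::=U\mid\phi\wedge\phi\mid\neg\phi\mid\Diamond_S^{\ge n}\phi\mid\mu U.\phi\mid\mathsf{Cyc}_{S,P}\,\phi\mid\mathsf{Acyc}_{S,P}\,\phi,$$

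$$P::=S\mid\phi?\mid P;P\mid P\cup P\mid P^*,$$

*where $S$ is a move and fixpoints are monotone. Programs denote binary relations on $\mathfrak A^\sharp$, built by tests, composition, union, and reflexive transitive closure. An $S$-pair $(a,b)$ is* $P$-cyclic *if $(b,a)\in P;(S;P)^*$. The formula $\mathsf{Cyc}_{S,P}\,\phi$ holds at $a$ if $\phi$ holds at $b$ for some $P$-cyclic $S$-pair $(a,b)$. The formula $\mathsf{Acyc}_{S,P}\,\phi$ is defined likewise with the $S$-pairs that are not $P$-cyclic.*

Cyclic formulas translate directly into MMFP$^{\mathrm{tc}}$, and they are evaluated componentwise. The special case $\mathsf{Cyc}_{\mathsf{id},P}\top$ is the loop predicate of dynamic logic (Danecki 1984) applied to $P;P^*$.

**Example 1.** Let OnCycle select the nodes on a directed $R$-cycle. It is realised by $\mathsf{Cyc}_{\mathsf{id},P}\top$ for $P=\overline{\mathsf{src}};D_R?;\mathsf{rev};\mathsf{src}$.

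A directed cycle is bisimilar to an infinite line, so the next lemma depends on finiteness. Call a finite digraph with positive arc weights *balanced* if every vertex has equal incoming and outgoing weight. In a balanced digraph every arc lies on a cycle: no arc leaves the set of vertices reachable from its head, so no arc enters that set.

**Lemma 2.** *Every cyclic formula realises a bisimulation-invariant classifier.*

*Proof.* By taking a disjoint union, it suffices to consider the largest bisimulation $\simeq$ of a single structure with itself, which is an equivalence relation. Extend it to darts by relating $(a,S,b)$ to $(a',S,b')$ when $a\simeq a'$ and $b\simeq b'$. The result is *equitable*: for every move, equivalent elements have equally many successors in each class. For $\mathsf{sib}$, count the darts of the class at the source, and subtract one if the dart itself is in the class.

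We show by induction that every formula defines a union of classes whenever its free predicates do. Graded modalities are immediate, and fixpoints are handled stage by stage. For the new modalities, it suffices to show that being $P$-cyclic depends only on the classes of the ends of an $S$-pair.

Let $(a_0,a_1)$ be $P$-cyclic, as witnessed by a sequence $a_0,a_1,\dots,a_m=a_0$ with moves $S_1=S,S_2,\dots,S_m$. The tests of $P$ are unions of classes. So every sequence $b_0,\dots,b_m$ with the same moves and with $b_i\simeq a_i$ satisfies $(b_1,b_m)\in P;(S;P)^*$.

Form a digraph with layers indexed by $\mathbb Z_m$, where layer $i$ is a copy of the class of $a_i$ and the arcs from layer $i-1$ to layer $i$ are the $S_i$-pairs. For each $i$, spread weight 1 evenly over these arcs. By equitability, a vertex in a layer of size $n$ has incoming and outgoing weight $1/n$. So the digraph is balanced, and every $S$-pair $(b_0,b_1)$ with $b_0\simeq a_0$ and $b_1\simeq a_1$ lies on a cycle. That cycle is a concatenation of sequences as above, so the pair is $P$-cyclic. ∎

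The new modalities cannot both be dropped.

**Proposition 1.** *OnCycle is realised by a RecGNN and by an MMFP$^{\mathrm{tc}}$ formula. It is realised by no MMFP formula, and by no cyclic formula that avoids $\mathsf{Cyc}$ and $\mathsf{Acyc}$.*

*Proof.* The first claim follows from Example 1, Lemma 2, and Theorem 1. Consider a formula without the new modalities whose grades are at most $k$. Let $\mathfrak A$ consist of disjoint sets $X,Y,Z$ of size $k+1$, with

$$R^{\mathfrak A}=(X\times X)\cup(X\times Y)\cup(Y\times Z)\cup(Z\times Z)$$

and all other predicates empty. Every node has more than $k$ successors and more than $k$ predecessors. By induction, every subformula and stage is constant on nodes, on $R$-darts, and on $\bar R$-darts. However, OnCycle separates $X$ from $Y$. The same induction in $\mathfrak A$ excludes MMFP(GML$^-$), and hence MMFP by Theorem 2. ∎

## Finite Covers and First-Order Logic

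In this section, we develop our replacement for large girth. Let $\Gamma$ be a finite connected simple graph with universal cover $T$. In any cover of $\Gamma$, a walk $w$ of $\Gamma$ defines the relation $[w]$ that links the start of each lift of $w$ to its end. For a finite set $W$ of walks, $\langle W\rangle$ is the equivalence relation generated by all $[w]$ with $w\in W$. A *walk formula* is an FOL formula over the predicates $[w]$ and $\langle W\rangle$. Walks of length zero define the fibres.

**Theorem 3.** *Every walk sentence that holds in $T$ holds in some finite connected cover of $\Gamma$.*

We first consider simpler predicates. Let $B$ be a finite connected simple graph with edge set $E$. For $\alpha\subseteq E$ and vertices $x,y$ of a cover of $B$, write $x\sim_\alpha y$ if some walk from $x$ to $y$ uses only edges above $\alpha$. A *component formula* is an FOL formula over the fibres and the relations $\sim_\alpha$.

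Consider a cyclic sequence $(x_i,\alpha_i)_{i\in\mathbb Z_n}$ with $n\ge2$ and $x_i\sim_{\alpha_i}x_{i+1}$. Its step $i$ is *redundant* if there is a *witness* $z$ with

$$x_i\sim_{\alpha_{i-1}\cap\alpha_i}z\sim_{\alpha_i\cap\alpha_{i+1}}x_{i+1}.$$

A sequence without redundant steps is a *coset cycle*.

**Theorem 4** (Otto 2018, Section 9). *For every $N$, the graph $B$ has a finite connected cover $C_N$ without coset cycles of length at most $N$.*

Otto states this as the existence of a finite $N$-acyclic groupoid generated by the directed edges of $B$. The cover is a connected component of its Cayley graph.

The universal cover of $B$ has no coset cycles at all. Indeed, the $\sim_{\alpha_i}$-class $K_i$ of $x_i$ is a subtree that meets $K_{i-1}$ and $K_{i+1}$. Root the tree and choose $i$ so that the top vertex $z$ of $K_i$ is deepest. Then $z$ lies in all three subtrees, and it is a witness because paths in a tree are unique.

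Let $M_1$ be a non-principal ultrapower over $\mathbb N$ of the universal cover, and let $M_2$ be a non-principal ultraproduct of the $C_N$, both in the language of component formulas. They are $\aleph_1$-saturated, have no coset cycles, and satisfy every sentence that holds in all connected covers. We will show that they are elementarily equivalent. The following definitions and the next two lemmas apply to either structure.

The absence of coset cycles of length two gives ${\sim_\alpha}\cap{\sim_\beta}={\sim_{\alpha\cap\beta}}$. So there is a least set $\delta(x,y)$ with $x\sim_{\delta(x,y)}y$. It is empty only if $x=y$, and $\delta(x,z)\subseteq\delta(x,y)\cup\delta(y,z)$. A *chain* is a finite sequence $z_0,\dots,z_k$ of elements, and its *labels* are the sets $\delta(z_{i-1},z_i)$. For $\beta\ne\emptyset$, a label is *$\beta$-small* if it does not contain $\beta$. Write $x\approx_\beta y$ if a chain with $\beta$-small labels joins $x$ to $y$.

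**Lemma 3.** *Let $\beta\neq\emptyset$.*

1. *If $x\sim_\beta y$ and $x\approx_\beta y$, then $x$ and $y$ are joined by a chain whose labels are proper subsets of $\beta$.*
2. *The bipartite graph $G_\beta$ that links each $\sim_\beta$-class to the $\approx_\beta$-classes meeting it is a forest.*

*Proof.* For part 1, we use induction on the length $k$ of a chain $x=z_0,\dots,z_k=y$ with $\beta$-small labels. The case $k\le1$ is clear. Otherwise, close the chain with a $\sim_\beta$-step and take a redundant step with witness $z$.

- If it is the closing step, then $x,z,y$ is the required chain.
- If it joins $z_{i-1}$ to $z_i$ with $1<i<k$, then replacing both elements by $z$ gives a shorter chain with $\beta$-small labels.
- If it is the first step, then $\delta(x,z)\subsetneq\beta$, and induction applies to $z,z_2,\dots,z_k$. The last step is symmetric.

For part 2, suppose that a cycle of $G_\beta$ passes through the distinct $\sim_\beta$-classes $K_1,\dots,K_m$, where $m\ge2$. It yields a closed chain with one *main* step inside each $K_j$, whose ends are not $\approx_\beta$-equivalent, and with $\beta$-small labels on all other steps. Take a shortest closed chain with these properties.

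Main steps lie in distinct classes, so no two are adjacent. Hence no main step is redundant, as a witness would make its ends $\approx_\beta$-equivalent. So some other step is redundant. Its witness is $\approx_\beta$-equivalent to both of its ends, and $\sim_\beta$-equivalent to any end shared with a main step. Contracting the step to its witness gives a shorter closed chain with the same properties, a contradiction. ∎

We next describe finite sets of elements by trees. The idea resembles the nice sets of Baudisch, Martin-Pizarro, and Ziegler (2017).

**Definition 4.** *A sequence $x_0,\dots,x_n$ is* free *if every $x_j$ with $j\ge1$ has a designated earlier* parent *$s$ such that the* label *$\beta=\delta(s,x_j)$ is non-empty and $x_j\not\approx_\beta x_i$ for all $i<j$. The parent links form a tree with labelled edges.*

**Lemma 4.** *Let $X$ be a free sequence and let $s,t\in X$.*

1. *Given any chain from $s$ to $t$, every label on the tree path from $s$ to $t$ is contained in a label of the chain. In particular, $\delta(s,t)$ is the union of the labels on that path.*
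2. *If $z\sim_\beta s$ and $z\approx_\beta t$, then $z$ is joined to an element of $X$ by a chain whose labels are proper subsets of $\beta$.*
3. *For every $z$, the sequence $X$ extends to a free sequence containing $z$.*

*Proof.* For part 1, we use induction on the larger of the two indices. Let $t$ come after $s$, and let $\beta$ be its label. By freeness, some label of the chain contains $\beta$. The tree path reaches $t$ through its parent, so we append the parent to the chain and apply induction. The formula for $\delta(s,t)$ follows by considering the chain $s,t$.

For part 2, the chain from $s$ through $z$ to $t$ shows, by part 1, that every label on the tree path is $\beta$-small or equal to $\beta$. Regard each element as the edge of $G_\beta$ between its two classes. The elements of the tree path then form a connected subgraph that contains both ends of the edge of $z$. Since $G_\beta$ is a forest, one of these elements has the same two classes as $z$. Now Lemma 3(1) applies.

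For part 3, let the *weight* of a chain be $(n_{|E|},\dots,n_1)$, where $n_i$ counts its labels of size $i$, and order weights lexicographically. We use induction on the least weight of a chain from $X$ to $z$. If $z\notin X$, take a lightest chain $s,z_1,\dots,z$ with $s\in X$ and $\beta=\delta(s,z_1)\neq\emptyset$. If $z_1$ were $\approx_\beta$-equivalent to an element of $X$, then part 2 would give a lighter chain. So we can append $z_1$ with parent $s$, which lowers the least weight. ∎

Part 2 with $|\beta|=1$ shows that a neighbour of an element of $X$ can always be appended, unless it is already in $X$. Consequently, *every lift of a finite non-backtracking walk of $B$ is a free sequence.* Indeed, by part 1, the value of $\delta$ between the current vertex and any earlier one contains the edge just used, so the next vertex is new.

**Lemma 5.** *$M_1$ and $M_2$ satisfy the same component sentences.*

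*Proof.* Free sequences $X$ and $X'$, one in each structure, are *matched* if they have the same length, parents, and labels, and corresponding elements lie above the same vertices of $B$. Matched sequences of length one exist. By Lemma 4(1), matched sequences define partial isomorphisms. By Lemma 4(3), they form a back-and-forth system provided that every one-element extension of $X$ can be matched.

So let $x$ be appended to $X$ with parent $s$ and label $\beta$, and let $s'\in X'$ correspond to $s$. If $\beta=\{e\}$, let $x'$ be the neighbour of $s'$ across $e$. Since $x\notin X$, we have $x'\notin X'$, so $x'$ can be appended.

Now let $|\beta|\ge2$. By the minimality of $\delta(s,x)$, the subgraph formed by $\beta$ is connected and contains the vertices below $s$ and $x$. It has no pendant edge $e$. Otherwise, in every cover, $\sim_\beta$-equivalent vertices would be joined by a chain with labels contained in $\{e\}$, $\beta\setminus\{e\}$, and $\{e\}$, contradicting $s\not\approx_\beta x$.

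This subgraph has an infinite non-backtracking walk that starts below $s$ and uses every edge infinitely often. To see this, link each directed edge $(u,v)$ to its non-backtracking continuations, with weight $1/(\deg v-1)$. The resulting digraph is balanced, so each strongly connected component is closed under successors and predecessors. It therefore contains an orientation of every edge of $\beta$.

Let $s'=y_0,y_1,\dots$ be the lift of this walk. Call two elements *$k$-close* if a chain of at most $k$ steps with $\beta$-small labels joins them. We claim that, for fixed $i$ and $k$, the elements $y_i$ and $y_j$ are not $k$-close for large $j$.

Suppose that they are, and extend the free sequence $y_i,\dots,y_j$ to contain the chain. The tree paths between consecutive elements of the chain cover the path $y_i,\dots,y_j$. Each meets it in a subpath, which misses an edge of $\beta$ by Lemma 4(1). This is impossible once the path splits into $2k+1$ segments that each use all of $\beta$, since each subpath meets at most two segments. The claim follows.

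Since $X'$ is finite, the claim for $2k$ and the pigeonhole principle give a $y_j$ that is not $k$-close to any element of $X'$. By saturation, some $y\sim_\beta s'$ is not $\approx_\beta$-equivalent to any element of $X'$. From $y$, follow the lift of a walk in $\beta$ to an element $x'$ above the same vertex as $x$. As $|\beta|\ge2$, we have $x'\approx_\beta y$. Hence $\delta(s',x')=\beta$, and $x'$ can be appended. ∎

It remains to reduce walk formulas to component formulas, for which we use the foldings of Stallings (1983).

*Proof of Theorem 3.* Let $\langle W\rangle$ occur in the sentence. Build a graph $Y$ over $\Gamma$ with a vertex $y_v$ above each vertex $v$. For each non-trivial $w\in W$ from $u$ to $v$, add a fresh path from $y_u$ to $y_v$ above $w$. In any cover $C$ of $\Gamma$, vertices $x$ and $x'$ are related by $\langle W\rangle$ if and only if $(x,y_{\pi x})$ and $(x',y_{\pi x'})$ are connected in the fibre product $C\times_\Gamma Y$.

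Repeatedly identify two edges of $Y$ that share an end and have the same image in $\Gamma$. This merges only vertices of $C\times_\Gamma Y$ that were already connected, so it preserves the equivalence above. Afterwards, the edges of $Y$ above each edge of $\Gamma$ form a partial matching. By padding the fibres to equal size and completing the matchings, we embed $Y$ in a finite cover $Z$ of $\Gamma$.

Choose a finite connected cover $B$ of $\Gamma$ such that $B\times_\Gamma Z$ is a disjoint union of copies of $B$, for each of the finitely many $Z$. Such a cover is given by the kernel of the action of the fundamental group of $\Gamma$ on their fibres. For a vertex $b$ of $B$, the component $H_b$ of $(b,y_{\pi b})$ in $B\times_\Gamma Y$ then projects injectively to $B$. Let $\alpha_b$ be the edge set of its image. For $x$ and $x'$ above $b$ and $b'$ in any cover of $B$, we obtain

$$x\,\langle W\rangle\,x'\quad\Longleftrightarrow\quad(b',y_{\pi b'})\in H_b\ \text{ and }\ x\sim_{\alpha_b}x'.$$

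Each $[w]$ is also definable from the fibres and the relations $\sim_{\{e\}}$. So our sentence is equivalent, on covers of $B$, to a component sentence. It holds in $T$, which is also the universal cover of $B$. By Łoś's theorem and Lemma 5, it holds in some $C_N$. ∎

## RecGNNs & GSGNNs, and Transitive Closure

We can now state our main theorem.

**Theorem 5.** *The classifier of a unary MMFP$^{\mathrm{tc}}$ formula is bisimulation-invariant if and only if it is realised by an MMFP(CGML$^-$) formula.*

The proof gives every formula two descriptions on the universal cover. One is in MSO and is independent of the input, and it yields the cyclic formula. The other is a walk formula that depends on the input, and it transfers to finite covers.

Throughout this section, an *input* is the incidence structure of a connected $\mathfrak A$, with the free fixpoint predicates interpreted by arbitrary subsets. We identify it with the labelled graph $\Gamma$ whose edges are the $\mathsf{src}$-pairs and $\mathsf{rev}$-pairs. This simple graph arises by subdividing every edge of $\mathfrak A$ twice, so its covers correspond to the covers of $\mathfrak A$. Unary predicates are interpreted in covers by their preimages, and $T$ is the universal cover.

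A *tree formula* is an MSO formula over $\mathsf{src}$, $\mathsf{rev}$, and $\mathsf{sib}$ that uses cyclic formulas as unary predicates. It is evaluated in $T$, where a cyclic formula $\psi$ denotes $\pi^{-1}(\psi^\Gamma)$.

An *automaton* has finitely many states, some initial and some final, and transitions $(p,S,q)$ where $S$ is a move. Each state carries a cyclic formula as its *test*. A *configuration* over $\Gamma$ or $T$ is a pair $(x,q)$ such that $x$ passes the test of $q$. Each transition $(p,S,q)$ gives an *arc* between configurations $(x,p)$ and $(y,q)$ for every $S$-pair $(x,y)$. The automaton defines the pairs $(x,y)$ such that a final configuration at $y$ is reachable from an initial one at $x$.

**Lemma 6.**

1. *For every unary tree formula $\theta$, there is a cyclic formula $\psi$ with $\theta^T=\pi^{-1}(\psi^\Gamma)$ for all inputs.*
2. *For every binary tree formula, there is an automaton that defines the same relation on $T$ for all inputs.*

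*Proof.* We use two standard results. First, for every MSO sentence about rooted labelled trees, some formula of the graded $\mu$-calculus holds at a vertex of a digraph exactly when the unfolding from that vertex satisfies the sentence (Walukiewicz 2002; Janin and Lenzi 2001). Second, MSO theories of a fixed quantifier rank compose (Shelah 1975). Specifically, the theory of two pointed trees glued at a vertex or along an edge is determined by the theories of the parts, and subtrees of a root that have the same theory need only be counted up to a threshold.

Regard $\theta$ as a formula of rank $q$ about the tree $T$, labelled with the $D_S$ and the cyclic formulas in $\theta$. For a dart $d$, let $T_d$ be the component of $d$ after deleting the edge to its source. The *type* of $d$ is the rank-$(q+1)$ theory of $T_d$ rooted at $d$. Let $h$ be a threshold for this rank.

Consider the digraph on the darts of $\Gamma$ with arcs $\mathsf{rev};\mathsf{sib}$. Label each dart with its own labels, those of its reverse, and those of the source of its reverse. Then $T_d$ arises from the unfolding at $\pi(d)$ by replacing each vertex with a path of three vertices. So each type is an MSO property of this unfolding. By the first result it is defined by a cyclic formula, with $\Diamond_{\mathsf{rev}}\Diamond^{\ge n}_{\mathsf{sib}}$ as the graded modality.

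The *profile* of a dart consists of its type and that of its reverse. The profile of a node consists of its labels and the number, capped at $h+2$, of darts of each type leaving it. There are finitely many profiles, each defined by a cyclic formula.

Deleting the edges of the path from $x$ to $y$ splits $T$ into pieces, one rooted at each element of the path. The rank-$q$ theory of a piece is determined by the profiles of its root and of the neighbours of the root on the path. At a node, we subtract at most two darts from the counts. At a dart $d$, the piece is $\{d\}$, or $T_d$, or $T_{\mathsf{rev}(d)}$ without its root, or the union of the last two. By composition, a finite word automaton reading the profiles along the path decides $\theta(x,y)$. Paths of length zero give part 1.

For part 2, our automaton walks along the path, guesses the profiles, checks them with its tests, and simulates the word automaton. It crosses an inner node of the path by a single $\mathsf{sib}$ move, reading the profile of that node through $\Diamond_{\mathsf{src}}$. By remembering its last move, it also avoids turning back at a dart. It can thus follow exactly the simple paths of $T$. ∎

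The next lemma is where the cyclic modalities are needed. For a binary relation $L$ on $T$, call a pair $(x,y)\in L$ *recurrent* if $(\pi y,\pi x)\in\pi(L)^*$. Let $L_{\mathrm{rec}}$ be the set of recurrent pairs.

**Lemma 7.** *Let $L$ be defined by a binary tree formula.*

1. *One tree formula defines $L_{\mathrm{rec}}$ for all inputs.*
2. *For each input, there is a finite set $W$ of walks such that, in $T$, we have $L_{\mathrm{rec}}\subseteq\langle W\rangle$ and $[w]\subseteq L_{\mathrm{rec}}$ for all $w\in W$.*

*Proof.* Take an automaton for $L$. Add a state $q_0$ with a trivial test and with $\mathsf{id}$-transitions to the initial states and from the final states. A *run* is a non-empty walk along arcs that starts and ends in state $q_0$ and avoids $q_0$ in between. Then $L$ consists of the pairs joined by runs over $T$. Arcs project from $T$ to $\Gamma$ and runs lift, so $\pi(L)$ consists of the pairs joined by runs over $\Gamma$.

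Call an arc over $\Gamma$ *cyclic* if it lies on a cycle of configurations, and an arc over $T$ cyclic if its projection is. A pair is recurrent exactly when it is joined by a run of cyclic arcs. Since MSO expresses reachability between configurations, part 1 follows once we define the cyclic arcs using unary cyclic formulas.

Fix a transition $(p,S,q)$, and write its arcs over $\Gamma$ as pairs $(a,b)$. By Kleene's theorem, some program $P$ defines the pairs $(b,a)$ such that $(b,q)$ is a configuration from which $(a,p)$ is reachable. Since $P;S;P\subseteq P$, the cyclic arcs of this transition are the $P$-cyclic $S$-pairs. Let $\bar P$ be a program for the converse of $P$, and put

$$I=\mathsf{Cyc}_{S,P}\top,\qquad O=\mathsf{Cyc}_{\bar S,\bar P}\top,\qquad I'=\mathsf{Acyc}_{S,P}\,O,\qquad O'=\mathsf{Acyc}_{\bar S,\bar P}\,I.$$

Thus $I$ and $O$ define the tails and heads of cyclic arcs. We claim that an $S$-pair $(a,b)$ is a cyclic arc if and only if

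$$I(a)\wedge O(b)\wedge\neg\big(I'(a)\wedge O'(b)\big).$$

If $I(a)$ and $O(b)$ hold but the pair is not cyclic, then the pair itself witnesses $I'(a)$ and $O'(b)$.

Conversely, let $(a,b)$ be cyclic, and suppose that $I'(a)$ and $O'(b)$ hold. Then there are non-cyclic arcs $(a,b')$ and $(a',b)$, and cyclic arcs $(c,b')$ and $(a',c')$. As $a'\ne a$ and $b'\ne b$, neither $S$ nor its converse is functional. So $S=\mathsf{sib}$, and all these darts have the same source. Writing $\leadsto$ for reachability, we have

$$(c',q)\leadsto(a',p)\to(b,q)\leadsto(a,p)\to(b',q)\leadsto(c,p).$$

An arc $(c,b)$ or $(c,c')$ would put $(a,b')$ on a cycle. Distinct darts with the same source are siblings, so $b=c=c'$. But then $(a',b)$ is the cyclic arc $(a',c')$, a contradiction. This proves part 1.

For part 2, we use the argument of Anissimov and Seifert (1975). Each run of cyclic arcs over $\Gamma$ traces a walk $w$ in $\Gamma$, and $L_{\mathrm{rec}}$ is the union of the resulting relations $[w]$. Let $n$ be the number of configurations over $\Gamma$, and let $W$ consist of the walks of such runs of length at most $2n$.

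A longer run of cyclic arcs has the form $uzv$, where $|uz|\le n$ and $z$ is a non-empty closed walk avoiding $q_0$. Shorten $v$ to a walk $v'$ with the same ends and length at most $n$ by removing cycles. Identifying runs with their walks, we get

$$[uzv]=[uzv'];[uv']^{-1};[uv].$$

The first two factors come from $W$, and $uv$ is a shorter run of cyclic arcs. Induction gives $[uzv]\subseteq\langle W\rangle$. ∎

For a fixed input, a statement holds in *almost all covers* if there is a walk sentence, true in $T$, such that the statement holds in every finite connected cover satisfying that sentence. This notion is closed under finite conjunctions. By Theorem 3, such a statement holds in at least one finite cover.

**Lemma 8.** *For every MMFP$^{\mathrm{tc}}$ formula $\phi$, there is a tree formula $\phi^\circ$ with the following property. For each input, some walk formula $\phi^\bullet$ is equivalent to $\phi^\circ$ in $T$ and to $\phi$ in almost all covers.*

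*Proof.* We first note a consequence of the statement for unary $\phi$. Let $\psi$ be the cyclic formula that Lemma 6(1) provides for $\phi^\circ$. The assertion that $\phi^\bullet$ defines the union of the fibres above $\psi^\Gamma$ is a walk sentence true in $T$. Hence, for every input,

$$\phi^C=\pi^{-1}(\psi^\Gamma)\quad\text{in almost all covers }C.\tag{2}$$

We now use induction on $\phi$. Atoms are already tree formulas, and in all covers they are defined using walks of length at most two. Both translations commute with Boolean connectives and quantifiers.

*Fixpoints.* Let $\phi=[\mathbf{lfp}_{U,y}\,\phi_0](x)$, and let $\psi_0$ satisfy (2) for $\phi_0$. An input has finitely many subsets $X$. So almost all covers $C$ satisfy

$$\phi_0^{(C,\pi^{-1}X)}=\pi^{-1}\big(\psi_0^{(\Gamma,X)}\big)$$

for all $X$ at once. At least one such cover exists. As in Lemma 1, it follows that $\psi_0$ is monotone on all inputs, and hence on all expansions of incidence structures. In these covers, the stages of $\phi$ are the preimages of the stages of $\psi=\mu U.\psi_0$. We let $\phi^\circ$ be the atom $\psi(x)$, and let $\phi^\bullet$ define the union of the fibres above $\psi^\Gamma$.

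*Transitive closures.* Let $\phi=[\mathbf{tc}_{x,y}\,\phi_0](u,v)$, and let $L$ be the relation that $\phi_0^\circ$ defines in $T$. In a finite cover, a recurrent step can be undone by repeating a closed walk often enough. The same observation underlies the description of profinite closures of rational sets in free groups (Pin and Reutenauer 1991; Ribes and Zalesskii 1993). Using Lemma 7(1), we therefore let $\phi^\circ$ define

$$K=(L\cup L_{\mathrm{rec}}^{-1})^*.$$

For an input with $n$ elements, take $W$ from Lemma 7(2). Let $\phi^\bullet$ define the $2n$-fold composition of $\langle W\rangle\cup\phi_0^\bullet$ with itself.

In $T$, the relation $\langle W\rangle$ is the equivalence relation generated by $L_{\mathrm{rec}}$, so $\phi^\bullet$ is contained in $K$. Conversely, consider a sequence of steps from $L\cup L_{\mathrm{rec}}^{-1}$. Recurrent steps and their converses keep the projection inside a strongly connected component of $\pi(L)$, and every other step moves it to a strictly later component. So there are fewer than $n$ other steps, and $\phi^\bullet$ defines $K$ in $T$.

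It remains to treat finite covers. The relation $L$ is invariant under the automorphisms of $T$ that preserve $\pi$, so it is a union of relations $[w]$. By recurrence, every $w\in W$ therefore extends to a closed walk $ww_1\cdots w_k$ of $\Gamma$ with $[w],[w_1],\dots,[w_k]\subseteq L$. Hence the following hold in almost all covers $C$:

- $\phi_0^\bullet$ is equivalent to $\phi_0$;
- $\phi^\bullet$ is transitive;
- $\phi_0^\bullet$ contains the finitely many relations $[w]$ and $[w_i]$ just chosen.

Fix such a $C$. Since $\phi^\bullet$ is reflexive, transitive, and contains $\phi_0^C$, it contains $(\phi_0^C)^*$. For the converse, $[ww_1\cdots w_k]$ is a permutation of a finite fibre, so one of its positive powers is the identity on that fibre. This gives $[w]^{-1}\subseteq(\phi_0^C)^*$ for every $w\in W$. So $\langle W\rangle$, and with it $\phi^\bullet$, is contained in $(\phi_0^C)^*$. ∎

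*Proof of Theorem 5.* The backward direction is Lemma 2. For the forward direction, let $\phi$ realise an invariant classifier, and take $\psi$ as in (2). For connected $\mathfrak A$, Theorem 3 gives a finite cover $\mathfrak C$ with $\phi^{\mathfrak C^\sharp}=\pi^{-1}(\psi^{\mathfrak A^\sharp})$. If a node $c$ lies above $a$, then invariance gives

$$a\in\phi^{\mathfrak A^\sharp}\iff c\in\phi^{\mathfrak C^\sharp}\iff a\in\psi^{\mathfrak A^\sharp}.$$

So the two classifiers agree on connected structures. Both are invariant, so they agree on all structures. ∎

Since cyclic formulas are expressible in MMFP$^{\mathrm{tc}}$, Theorems 1 and 5 give our second characterisation.

**Corollary 2.** *The classifiers realised by both a RecGNN and an MMFP$^{\mathrm{tc}}$ formula are exactly those of MMFP(CGML$^-$).*

Finally, we turn to GSGNNs. A classifier is *invariant under disjoint unions* if adding new components never changes its verdict on an existing node. As Pflueger, Tena Cucala, and Kostylev (2024) observe, a GSGNN classifier with this property is bisimulation-invariant, because any two structures can be padded to equal size.

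**Corollary 3.** *Among classifiers invariant under disjoint unions, Corollaries 1 and 2 also hold with GSGNNs in place of RecGNNs.*

Local MMFP formulas satisfy this condition automatically, so their characterisation of GSGNNs is a special case. For our base logics the condition is needed, since both FOL and GSGNNs can test whether a structure has at most $n$ elements.

## Conclusion

We have characterised RecGNNs relative to full MMFP, and relative to its extension with fixpoints over edges and transitive closure. In the first case the known target logic suffices. In the second, finiteness makes certain properties of cycles bisimulation-invariant, and two modalities describe them exactly. Our arguments use the fact that fixpoints and closures have no parameters. They do not give an exact characterisation for fixpoints with parameters or for MSO, where Proposition 1 shows that the target logic must go beyond MMFP(GML$^-$).

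## References

Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical Characterizations of Recurrent Graph Neural Networks with Reals and Floats. In *Advances in Neural Information Processing Systems 37*.

Anissimov, A. W.; and Seifert, F. D. 1975. Zur algebraischen Charakteristik der durch kontextfreie Sprachen definierten Gruppen. *Elektronische Informationsverarbeitung und Kybernetik*, 11.

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *International Conference on Learning Representations*.

Baudisch, A.; Martin-Pizarro, A.; and Ziegler, M. 2017. A Model-Theoretic Study of Right-Angled Buildings. *Journal of the European Mathematical Society*, 19.

Bollen, J.; Van den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025. Halting Recurrent GNNs and the Graded μ-Calculus. arXiv:2505.11050.

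Bonet, B. 2026. Recurrent Graph Neural Networks with Set-Based Aggregation. arXiv:2609.15932.

Canavoi, F.; and Otto, M. 2017. Common Knowledge and Multi-Scale Locality Analysis in Cayley Structures. In *Symposium on Logic in Computer Science*.

Colcombet, T.; Doumane, A.; and Kuperberg, D. 2025. Tree Algebras and Bisimulation-Invariant MSO on Finite Graphs. In *International Colloquium on Automata, Languages, and Programming*.

Danecki, R. 1984. Propositional Dynamic Logic with Strong Loop Predicate. In *Mathematical Foundations of Computer Science*.

Gaifman, H. 1982. On Local and Non-Local Properties. In *Proceedings of the Herbrand Symposium*. North-Holland.

Janin, D.; and Lenzi, G. 2001. Relating Levels of the Mu-Calculus Hierarchy and Levels of the Monadic Hierarchy. In *Symposium on Logic in Computer Science*.

Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.

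Otto, M. 2004. Modal and Guarded Characterisation Theorems over Finite Transition Systems. *Annals of Pure and Applied Logic*, 130.

Otto, M. 2018. Acyclicity in Finite Groups and Groupoids. arXiv:1806.08664, revised version.

Otto, M. 2019. Graded Modal Logic and Counting Bisimulation. arXiv:1910.00039.

Pflueger, M.; Tena Cucala, D.; and Kostylev, E. V. 2024. Recurrent Graph Neural Networks and Their Connections to Bisimulation and Logic. In *AAAI Conference on Artificial Intelligence 38*.

Pin, J.-E.; and Reutenauer, C. 1991. A Conjecture on the Hall Topology for the Free Group. *Bulletin of the London Mathematical Society*, 23.

Ribes, L.; and Zalesskii, P. A. 1993. On the Profinite Topology on a Free Group. *Bulletin of the London Mathematical Society*, 25.

Shelah, S. 1975. The Monadic Theory of Order. *Annals of Mathematics*, 102.

Stallings, J. R. 1983. Topology of Finite Graphs. *Inventiones Mathematicae*, 71.

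Walukiewicz, I. 2002. Monadic Second-Order Logic on Tree-Like Structures. *Theoretical Computer Science*, 275.
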